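# The Price of Position Bias in Learning-to-Rank with Binary Relevance

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Rankers are commonly trained on clicks, with inverse propensity weights to correct for position bias. The correction is exact for metrics that add up over documents. Mean Reciprocal Rank (MRR) and Normalized Discounted Cumulative Gain (NDCG), two metrics that softmax cross entropy is known to bound, are not of this kind once a user may find several documents relevant. We determine how well any algorithm can optimize them from clicks in the position-based model. Our main result is an asymptotically exact formula, for general propensity curves, for the largest fraction of the optimal MRR that a learner can guarantee.

Suppose there are $n$ documents and position $k$ is examined with probability $k^{-\eta}$, where $0<\eta<1$. With polynomially many sessions, the best fraction for online learners is $1-\eta$. For learners that use a fixed log it is $\Theta(1/\log n)$, an order attained by the propensity-weighted softmax loss. Reaching the optimum takes $\exp(n^{\min(\eta,1/2)+o(1)})$ sessions. So does optimizing NDCG, or ListNet's loss itself.

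## CCS CONCEPTS

• **Information systems → Learning to rank**.

## KEYWORDS

Unbiased Learning to Rank; Position Bias; Mean Reciprocal Rank; Softmax Cross Entropy; Sample Complexity

## 1 INTRODUCTION AND RELATED WORK

Clicks are the most plentiful source of supervision for ranking. They are also incomplete, because users examine few results and favor those near the top. Inverse propensity weighting (IPW) [13, 22] divides each click by the probability that its position was examined. Agarwal et al. [2] showed that this gives unbiased training for every *additive* metric, meaning a sum of relevance labels weighted by a function of rank.

Bruch et al. [6] proved that the softmax cross entropy loss of ListNet [8] bounds MRR and NDCG in log-scale, for binary labels and any number of relevant documents. They closed by proposing this loss, combined with IPW, for learning from click logs. There is a gap between that theorem and that proposal. With several relevant documents, neither the two metrics nor the loss is additive. Reciprocal rank depends on whether an earlier document was relevant, while NDCG and the loss are normalized using the number of relevant documents. All three therefore depend on documents that the user skipped.

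Existing work points to difficulties but leaves open what can be achieved. Sorting by probability of relevance need not maximize MRR [10], and convex score-based losses are not calibrated for Expected Reciprocal Rank [7]. These results concern particular methods: with complete labels, maximizing the empirical metric succeeds on a sample of polynomial size. Schultheis and Babbar [21] derived the unique unbiased estimators of non-additive losses under missing labels and observed that their variance explodes. This does not rule out biased estimators or interaction. Chaudhuri and Tewari [9] proved that NDCG cannot be learned from the label of the top result alone. In a click model, by contrast, every position is sometimes examined and every metric is identifiable.

A related debate asks whether online learners, which choose what to display, are more powerful than offline learners, which use a log. Jagerman et al. [12] compared the two empirically. Ai et al. [3] placed them in a common framework for additive losses.

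In this work, we determine what clicks can deliver. Let $V_k$ be the expected number of examined documents in a set of $k$, placed at the top of the list (online) or at random (offline). We prove that, from $m=e^L$ sessions with $L$ larger than every power of $\ln n$, the best guaranteed fraction of the optimal MRR is

$$\min\Big\{1,\ \min_{2\le k\le n}\frac{\ln\big(L(L+V_k)\big)}{\ln k}\Big\}+o(1).$$

We also settle the polynomial regime for power-law propensities. There the proposal of [6] is optimal, up to a constant factor, among *all* offline learners, while online learners can be better by an unbounded factor. Finally, we locate the number of sessions at which NDCG and ListNet's loss become learnable.

Our proofs borrow several ideas. Hiding information behind matched moments goes back to approximate inclusion–exclusion [14], and we use a form close to that of Wu and Yang [23]. Planting a good set among look-alikes is familiar from optimization from samples [4]. Lemma 4 is a variant of estimators for lossy population recovery [15, 17]. Radlinski et al. [18] learn diverse rankings greedily from clicks, and Abboud et al. [1] use exhaustive search over the top positions in a full-information problem. To our knowledge, the optimal fractions and the separation between online and offline learning are new.

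Section 2 sets up the model and Section 3 contains the proofs. Section 4 interprets the results, and Section 5 lists open questions.

## 2 BACKGROUND AND NOTATION

This section defines the click model, the metrics and the losses.

### 2.1 Overview of Learning-to-Rank from Clicks

We consider one query with documents $[n]=\{1,\dots,n\}$. In each of $m$ sessions, a user arrives with a set $y\subseteq[n]$ of relevant documents, drawn independently from an unknown distribution $P$. As in [6], $y$ is never empty. Otherwise $P$ is arbitrary, so labels may be correlated, as they are when a query has several intents.

The system displays a ranking $\sigma$, where $\sigma(i)$ is the position of document $i$. In the position-based model [11, 13], the user examines position $k$ with known probability $\theta_k$, independently of everything else. If $X$ is the set of examined documents, the learner observes the clicks $c=y\cap X$. We assume $1\ge\theta_1\ge\dots\ge\theta_n\ge n^{-A}$ for a constant $A$. The usual choice is $\theta_k=k^{-\eta}$ [2, 13].

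An *online* learner may choose each display using earlier clicks. An *offline* learner may design its log in any randomized way, but fixes all displays before seeing a click. Both finally output a ranking $\hat\pi$. Asymptotic statements are for $n\to\infty$, and $m$ and the propensities may depend on $n$.

### 2.2 Ranking Metrics

Let $Z(K)=\sum_{j\le K}1/\log_2(1+j)$. The two metrics are

$$\mathrm{RR}(\pi,y)=\max_{i\in y}\frac1{\pi(i)},\qquad \mathrm{NDCG}(\pi,y)=\frac1{Z(|y|)}\sum_{i\in y}\frac1{\log_2(1+\pi(i))}.$$

Write $\mathrm{MRR}_P(\pi)$ for the mean of RR under $P$, and $\mathrm{MRR}^*_P$ for its maximum over $\pi$. The *coverage* of a set $S$ is $F(S)=P(y\cap S\ne\emptyset)$. Since $1/r=\sum_{j\ge r}1/(j(j+1))$,

$$\mathrm{MRR}_P(\pi)=\sum_{j\ge1}\frac{F(\{i:\pi(i)\le j\})}{j(j+1)}.\tag{1}$$

These definitions extend to finite measures, with $\mathrm{RR}(\pi,\emptyset)=0$. Let $H_r$ be the $r$-th harmonic number. For $r\ge1$, Equation (1) shows that

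$$F(S)\le w\min(|S|,r)\text{ for all }S\quad\Longrightarrow\quad \mathrm{MRR}^*\le wH_{\lceil r\rceil}\le w(2+\ln r).\tag{2}$$

We study the best guaranteed fraction

$$\rho=\sup_{\text{learner}}\ \inf_P\ \frac{\mathbb E\,\mathrm{MRR}_P(\hat\pi)}{\mathrm{MRR}^*_P},$$

written $\rho_{\rm on}$ or $\rho_{\rm off}$ when the type of learner matters. Thus $-\ln\rho$ is the unavoidable loss on the log-scale used in [6]. With $\Theta_k=\sum_{j\le k}\theta_j$ and $L=\ln m$, define

$$V_k=\begin{cases}\Theta_k&\text{online},\\ k\Theta_n/n&\text{offline},\end{cases}\qquad Q_k=L(L+V_k),\qquad R=\min\Big\{1,\min_{2\le k\le n}\frac{\ln Q_k}{\ln k}\Big\}.\tag{3}$$

### 2.3 Softmax Cross Entropy

Scores $f\in\mathbb R^n$ define the distribution $P_f(i)=e^{f_i}/\sum_je^{f_j}$. ListNet's loss and its propensity-weighted counterpart are

$$\ell(y,f)=-\frac1{|y|}\sum_{i\in y}\ln P_f(i),\qquad \ell_{\rm IPW}(c,f)=-\sum_{i\in c}\frac{\ln P_f(i)}{\theta_{\sigma(i)}}.$$

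The second is an unbiased estimate of $|y|\,\ell(y,f)$, so it omits ListNet's normalization. When minimizing it, we allow $P_f$ to be any distribution on $[n]$.

## 3 ANALYSIS

We first treat the softmax loss on logs of polynomial size. We then prove the general limit on MRR and construct learners that reach it. NDCG comes last.

We use the following standard facts. First, a polynomial $h$ of degree at most $D$ with $|h|\le1$ on $[0,1]$ satisfies $|h'|\le2D^2$ on $[0,1]$ (Markov) and $|h(u)|\le(4u)^D$ for $u\ge1$ (Chebyshev) [5]. Second, for $b>0$ and $\Lambda\ge1$, some polynomial of degree $O(\sqrt{\Lambda(\Lambda+b)})$ is within $e^{-\Lambda}$ of $e^{-u}$ on $[0,b]$ [19]. Third, a sum $N$ of independent indicators with mean at most $\mu$ satisfies

$$\Pr(N>D)\le\mathbb E\binom N{D+1}\le\frac{\mu^{D+1}}{(D+1)!}\le\Big(\frac{e\mu}{D+1}\Big)^{D+1}.\tag{4}$$

Markov's inequality has a consequence that we use twice. Let $G\ge1$ and $a=1/(4GD^2)$. Then

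$$\max_{[0,1]}|h|\le\max_{[a,1]}|h|+\tfrac1{2G}\max_{[0,1]}|h|,$$

so $|h(0)|\le(1+1/G)\max_{[a,1]}|h|$. By the Hahn–Banach and Riesz theorems, there is a signed measure $\kappa=\kappa^+-\kappa^-$ on $[a,1]$ with total variation $\|\kappa\|\le1+1/G$ such that

$$\int h\,d\kappa=h(0)\quad\text{whenever }\deg h\le D.\tag{5}$$

We write $\delta_y$ for a point mass and $P\varphi$ for $\int\varphi\,dP$. The law of a set that contains each element of $S$ independently with probability $\beta$ is denoted $\mathrm{Ber}(S,\beta)$.

### 3.1 Limits on Mean Reciprocal Rank

The first lemma shows when two distributions cannot be told apart. The second turns this into a bound on $\rho$. Both allow distributions that put mass on $\emptyset$, which the proof of Lemma 2 then removes.

**Lemma 1.** *Let $U\subseteq[n]$ be a uniformly random set of a prescribed size at most $k$, and let $W\sim\mathrm{Ber}(U,\tau)$. Let $P,P'$ be distributions that may depend on $U$. Suppose that for every $U$, every $X$, and every $[0,1]$-valued function $\varphi$ of $y\cap X$,*

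$$|P\varphi-P'\varphi|\le M\,\Pr\nolimits_W(|W\cap X|>D).$$

*Then the total variation distance between a learner's outputs under $P$ and $P'$, averaged over $U$, is at most $Mm\,(e\tau V_k/(D+1))^{D+1}$.*

*Proof.* Given the display and the examined set, the indicator of any event about the clicks is such a function $\varphi$. The click laws in one session therefore differ by at most $M\Pr(|W\cap X|>D)$.

For an online learner, whatever $U$ and the display are, $|W\cap X|$ is a sum of independent indicators with mean at most $\tau\Theta_k$. So Equation (4) applies. For an offline learner, the display is independent of $U$, and any $D+1$ documents all lie in $U$ with probability at most $(k/n)^{D+1}$. Hence Equation (4) holds after averaging over $U$, with $\mu=\tau k\Theta_n/n$.

Couple the two runs one session at a time, with shared internal randomness, and add the $m$ failure probabilities. □

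**Lemma 2.** *Let $U$ be split into groups $S_1,\dots,S_G$ of size $s$, and put $p=1/(6s)$. Let $P_0,\dots,P_G$ be distributions such that, for $g\ge1$,*

$$P_g=p\sum_{i\in S_g}\delta_{\{i\}}+\mathcal N_g,$$

*where $\mathcal N_g$ is a nonnegative measure with $\mathrm{MRR}^*_{\mathcal N_g}\le pb$. If Lemma 1 gives the bound $\varepsilon$ for every pair $(P_0,P_g)$, then*

$$\rho\le\frac{b+3}{H_s}+\frac7G+\varepsilon.$$

*Proof.* Add an independent, uniformly random document to every $y$, and call the resulting distributions $\tilde P_g$. They put no mass on $\emptyset$. The hypothesis of Lemma 1 is preserved, because the extra document can be averaged into $\varphi$. The MRR of each ranking increases by at most $H_n/n\le H_{Gs}/(Gs)=6pH_{Gs}/G$.

Ranking $S_g$ first shows that $\mathrm{MRR}^*_{\tilde P_g}\ge pH_s$. For a fixed $\pi$, the singleton terms of all the $P_g$ together contribute $p\sum_{i\in U}1/\pi(i)\le pH_{Gs}$. Therefore

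$$\frac1G\sum_{g=1}^G\frac{\mathrm{MRR}_{\tilde P_g}(\pi)}{\mathrm{MRR}^*_{\tilde P_g}}\le\frac{b+7H_{Gs}/G}{H_s}\le\frac{b+3}{H_s}+\frac7G,$$

where we used $H_{Gs}\le H_s+\ln G$. Average this over $U$ and over the learner's output under $\tilde P_0$. Each ratio lies in $[0,1]$, so running the learner on $\tilde P_g$ instead raises the $g$-th expectation by at most $\varepsilon$. □

**Theorem 1.** *Let $\theta_k=k^{-\eta}$ with $\eta>0$, and let $m=\lceil n^d\rceil$ for a constant $d>2+\eta$. On any log, sorting by the minimizer of the empirical loss $\ell_{\rm IPW}$ attains a fraction $(1-o(1))/H_n$ of the optimal MRR. No offline learner does better by more than a constant factor:*

$$\rho_{\rm off}=\Theta(1/\ln n),$$

*with constants depending on $\eta$ and $d$.*

*Proof.* Let $w_i=P(i\in y)$ and $w^*=\max_iw_i\ge1/n$. The minimizer is proportional to the vector $\hat w$ of averaged weighted clicks. Each $\hat w_i$ has mean $w_i$ and variance at most $w^*/(m\theta_n)$. Hence

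$$\mathbb E\max_i|\hat w_i-w_i|\le\sqrt{nw^*/(m\theta_n)}=o(w^*).$$

The top document alone therefore earns $(1-o(1))w^*$ in expectation, while $\mathrm{MRR}^*\le w^*H_n$ by Equation (2).

For the converse, put $\gamma=\min(\eta,1)/2$, $s=\lfloor n^\gamma\rfloor$, $G=\lceil\ln n\rceil$, $k=Gs$ and $p=1/(6s)$. Since $\Theta_n\le n^{1-2\gamma}H_n$, we have $V_k\le n^{-\gamma+o(1)}$. Fix an integer $D>(d+1)/\gamma$. Lagrange interpolation gives points $\beta_0,\dots,\beta_D\in[0,1]$ and constants $\omega_j$ such that $\sum_j\omega_jh(\beta_j)=h'(0)$ whenever $\deg h\le D$.

Let $\xi_1,\dots,\xi_G$ be independent fair bits, and let $S_\xi$ be the union of the groups $S_g$ with $\xi_g=1$. Define

$$P_0=2p\sum_j|\omega_j|\,\mathbb E_\xi\mathrm{Ber}(S_\xi,\beta_j),$$

$$P_g=p\sum_{i\in S_g}\delta_{\{i\}}+2p\sum_j\mathbb E_\xi\Big[\big(|\omega_j|-\omega_j(2\xi_g-1)\big)\mathrm{Ber}(S_\xi,\beta_j)\Big],$$

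with all remaining mass placed on $\emptyset$. In both, the sum over $j$ is a nonnegative measure of mass $pb$, where $b=2\sum_j|\omega_j|$ is a constant. So for large $n$ these are distributions of the form required by Lemma 2.

Let $\varphi$ be a function of $y\cap X$, shifted so that $\varphi(\emptyset)=0$. If $|U\cap X|\le D$, then $\mathrm{Ber}(S_\xi,\beta)\varphi$ is a polynomial in $\beta$ of degree at most $D$. Its derivative at zero is $\sum_{i\in S_\xi}\varphi(\{i\})$. Also, $2\,\mathbb E[(2\xi_g-1)\xi_{g'}]$ equals $1$ if $g'=g$ and $0$ otherwise. It follows that $P_g\varphi=P_0\varphi$.

Lemma 1 thus applies with $\tau=M=1$, and gives $\varepsilon\le1/n$ for large $n$. Lemma 2 yields $\rho_{\rm off}=O(1/\ln n)$. □

In this construction, all documents of $U$ have the same probability of relevance, which is $O(p)$. Moving that much mass from $\emptyset$ to the set $[n]\setminus U$ equalizes all $n$ probabilities and changes $b$ by a constant. The converse therefore holds even when every logged ranking is optimal for every additive metric.

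**Theorem 2.** *If $m\ge n$, then $\rho\le R+o(1)$, for both online and offline learners.*

*Proof.* We may assume $R<1$. Let $k$ attain the minimum in Equation (3). Then $k>Q_k\ge\ln^2n$, so $k\to\infty$. Put

$$G=\lceil\ln k\rceil,\quad s=\lfloor k/G\rfloor,\quad p=\frac1{6s},\quad D=\lceil8L\rceil,\quad\tau=\frac L{L+V_k}.$$

Take $a$ and $\kappa$ from Equation (5), and let $r=G/(\tau a)$. Then $r=\Theta(Q_k\ln^2k)$, so $\ln r=(R+o(1))\ln k$. Also $H_s=(1-o(1))\ln k$. If $r>s$, then $R\ge1-o(1)$ and there is nothing to prove. Assume $r\le s$.

For a nonnegative measure $\nu$ on $[a,1]$, define

$$N_g[\nu]=\int\frac{\mathrm{Ber}(S_g,\tau\beta)}{\tau\beta}\,d\nu(\beta).$$

This measure has total mass at most $\|\nu\|r/G$. For each $i\in S_g$, it gives mass $\|\nu\|$ to the event $i\in y$. Let

$$P_0=p\sum_{g'}N_{g'}[\kappa^+],\qquad P_g=p\sum_{i\in S_g}\delta_{\{i\}}+pN_g[\kappa^-]+p\sum_{g'\ne g}N_{g'}[\kappa^+].$$

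The masses are at most $p(s+2r)\le1/2$, and we place the rest on $\emptyset$. Apart from its first term, $P_g$ gives any set $S$ coverage at most $p\|\kappa\|\min(|S|,r)$. By Equation (2), we may take $b=(1+1/G)(2+\ln r)$ in Lemma 2.

Now let $\varphi$ be a function of $y\cap X$, shifted so that $\varphi(\emptyset)=0$ and $|\varphi|\le1$. For $W\sim\mathrm{Ber}(U,\tau)$, define

$$h_W(\beta)=\frac{\mathrm{Ber}(W\cap S_g,\beta)\varphi}{\beta}.$$

This is a polynomial of degree at most $|W\cap X|$, with $h_W(0)=\sum_{i\in W\cap S_g}\varphi(\{i\})$. It is bounded by $s$ on $[0,1]$, because the random set is nonempty with probability at most $s\beta$. Sampling at rate $\tau$ and then at rate $\beta$ is sampling at rate $\tau\beta$, so

$$P_g\varphi-P_0\varphi=\frac p\tau\,\mathbb E_W\Big[h_W(0)-\int h_W\,d\kappa\Big].$$

By Equation (5), the bracket vanishes when $|W\cap X|\le D$. It is always at most $3s$ in absolute value. Lemma 1 therefore applies with $M=1/\tau\le Q_k\le m$. Since $\tau V_k\le L$, it gives $\varepsilon\le m^2(e/8)^{8L}\le m^{-6}$. Lemma 2 now gives $\rho\le R+o(1)$. □

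### 3.2 Attaining the Limit

Clicks do not directly reveal the coverage of a large set. They do reveal the coverage of a sparse random sample of it,

$$F_x(S)=\mathbb E\big[1-e^{-x|y\cap S|}\big],$$

provided the rate $x$ is small enough. The next lemma says that a fraction $\alpha$ of the optimum is attainable if sets of size $k$ can be evaluated after thinning to size about $k^\alpha$.

**Lemma 3.** *Fix $\alpha\in(0,1)$ and $\delta\in(0,1/4)$, and let $t$ be a sufficiently large constant. Suppose that rates $x_k\in(0,\delta]$ satisfy $\delta^2x_kk\ge k^\alpha$ for $t\le k\le n$. Suppose that an oracle returns, to within $n^{-6}$, the values $F(S)$ for $|S|\le t$ and $F_{x_k}(S)$ for $|S|\le k$. Then, for large $n$, a randomized polynomial-time algorithm finds a ranking with expected MRR at least $(\alpha-4\delta)\mathrm{MRR}^*$.*

*Proof.* Let $\bar F(j)=\max_{|S|\le j}F(S)/j$. A random $i$-subset of a $j$-set retains in expectation at least a fraction $i/j$ of its coverage. So $\bar F$ is nonincreasing. Note also that $\bar F(n)=1/n$.

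*One set per scale.* Fix $k$, and write $x=x_k$ and $s=\lceil\delta k\rceil$. The function $F_x$ is monotone and submodular, and

$$v:=\max_{|S|\le k}F_x(S)\ge(1-e^{-x})k\bar F(k)\ge(1-\delta/2)\,xk\bar F(k)\ge1/n.$$

Build a set $S_k$ by $s$ greedy steps, using the oracle. By the usual argument [16], a step from a set $T$ gains at least $(v-F_x(T))/k-2n^{-6}$. For large $t$ and $n$, it follows that

$$F_x(S_k)\ge(1-e^{-s/k})v-2sn^{-6}\ge(1-\delta)\,sv/k.$$

Draw $i\le k^\alpha$ documents from $S_k$, uniformly with replacement, and put $u=i/(xs)\le\delta$. If $|y\cap S_k|=K$, the draws meet $y$ with probability at least

$$1-e^{-uxK}\ge(1-\delta/2)\,u\min(1,xK)\ge(1-\delta/2)\,u\,(1-e^{-xK}).$$

Combining the last three displays gives

$$\mathbb E\,F(\text{the }i\text{ draws})\ge(1-2\delta)\,i\,\bar F(k).\tag{6}$$

*The ranking.* Let $h^*$ be the largest possible sum of the first $t$ terms of Equation (1). Ordering the best $t$-set at random shows that $h^*\ge\bar F(t)(\ln t-1)$. By exhaustive search, find a list of $t$ documents whose sum is at least $h^*-2n^{-6}$.

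For an integer constant $B\ge2$, put $l_b=tB^b$ and $k_b=\lceil l_b^{1/\alpha}\rceil$. For $b=1,2,\dots$, as long as $k_b\le n$, append a block of $l_b$ draws from $S_{k_b}$. Then delete repetitions and append the unused documents. This last step does not reduce the coverage of the top $j$ positions, for any $j$.

Before the deletions, block $b$ is preceded by $q\le2l_{b-1}-1$ entries, and

$$\sum_{i=1}^{l_b}\frac i{(q+i)(q+i+1)}=\sum_{i=1}^{l_b}\frac1{q+i}-\frac{l_b}{q+l_b+1}\ge\ln B-2.$$

Let $\Sigma$ be the sum of $\bar F(k_b)$ over the blocks. Equations (1) and (6) give

$$\mathbb E\,\mathrm{MRR}\ge h^*-2n^{-6}+(1-2\delta)(\ln B-2)\,\Sigma.\tag{7}$$

*The optimum.* Equation (1) also gives $\mathrm{MRR}^*\le h^*+\sum_{j>t}\bar F(j)/(j+1)$. The range $t<j\le k_1$ contributes at most $\bar F(t)\ln(k_1/t)$. For each block, the range $k_b<j\le k_{b+1}$ contributes at most $\bar F(k_b)(1+\alpha^{-1}\ln B)$. The remaining terms have $j>n$ and contribute at most $1/n\le\bar F(t)$. Thus

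$$\mathrm{MRR}^*\le h^*+\bar F(t)\Big[\big(\tfrac1\alpha-1\big)\ln t+\tfrac{\ln B}\alpha+2\Big]+\Big(1+\tfrac{\ln B}\alpha\Big)\Sigma.$$

Choose $B$ large and then $t$ large, and use $h^*\ge\bar F(t)(\ln t-1)$. This gives

$$\mathrm{MRR}^*\le\frac{1+\delta}\alpha\big[h^*+(\ln B-2)\Sigma\big].$$

Comparing with Equation (7), and using $\mathrm{MRR}^*\ge1/n$, proves the lemma. □

The oracle for $|S|\le t$ is always available. Under any display, the statistic

$$1-\prod_{i\in S}\Big(1-\frac{\mathbb I_{i\in c}}{\theta_{\sigma(i)}}\Big)$$

has mean $F(S)$ and is bounded by $1+n^{At}$. By Hoeffding's inequality, polynomially many sessions give the required accuracy with failure probability at most $e^{-n}$. We always answer each oracle call from a fresh batch of sessions.

**Theorem 3.** *Let $\theta_k=k^{-\eta}$ with $0<\eta<1$. For every $\epsilon>0$, an online learner that uses polynomial time and polynomially many sessions attains a fraction $1-\eta-\epsilon$ of the optimal MRR. Conversely, for every $\eta>0$ and $m=\exp(n^{o(1)})$,*

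$$\rho_{\rm on}\le\max(1-\eta,0)+o(1).$$

*Proof.* Take $\delta$ small, $\alpha=1-\eta-\delta$ and $x_k=\delta\theta_k$. Then $\delta^2x_kk\ge k^\alpha$ for all large $k$. To evaluate $F_{x_k}(S)$, display $S$ at the top. Keep a click at position $j\le|S|$ with probability $(1-e^{-x_k})/\theta_j\le1$. Some click is kept with probability exactly $F_{x_k}(S)$. Polynomially many sessions therefore implement the oracle, and Lemma 3 applies.

For the converse we may increase $m$ to at least $n$. Apply Theorem 2, taking $k=n$ in Equation (3), where $Q_n=n^{\max(1-\eta,0)+o(1)}$. □

With more sessions, a learner can extrapolate to rates above those that users supply.

**Lemma 4.** *Let $0<\theta\le1$, $x>0$ and $\Lambda\ge1$. There are a function $g$ and an integer*

$$D=O\big(\Lambda(1+\min\{\sqrt{xk},\,x/\theta\})\big)$$

*such that $|g|\le4(2k/\theta)^D$ on $\{0,\dots,k\}$ and, for every integer $0\le K\le k$ and $C\sim\mathrm{Bin}(K,\theta)$,*

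$$|\mathbb E\,g(C)-e^{-xK}|\le3e^{-\Lambda}.$$

*Proof.* Put $z=1-\theta/2$. If $e^{-x}\ge z$, then $g(C)=(1-(1-e^{-x})/\theta)^C$ is unbiased and bounded by one.

Otherwise write $e^{-x}=ze^{-x'}$ with $0<x'\le x$. Given $K_0$, choose a polynomial $q$ of degree at most $D=O(\sqrt{\Lambda(\Lambda+xK_0)})$ that is within $e^{-\Lambda}$ of $e^{-x'K}$ on $[0,K_0]$. Expand it as $q(K)=\sum_jd_j\binom Kj$, where $d_j$ is the $j$-th forward difference of $q$ at zero. Since $\mathbb E\big[\binom Cj2^{j-C}\big]=\binom Kj\theta^jz^{K-j}$, the function

$$g(C)=\sum_{j\le\min(D,k)}d_j\,(z/\theta)^j\binom Cj2^{j-C}$$

has mean $q(K)z^K$. This is within $e^{-\Lambda}$ of $e^{-xK}$ for $K\le K_0$. If $\min(D,k)\le K_0$, then $|d_j|\le2^{j+1}$ for every term of the sum, and the bound on $|g|$ follows.

Taking $K_0=k$ proves the lemma with $D=O(\Lambda(1+\sqrt{xk}))$.

Alternatively, take $K_0=c_1\Lambda(1+x/\theta)/\theta$ for a large absolute constant $c_1$. Then $D=O(\sqrt{c_1}\,\Lambda(1+x/\theta))$, so $D\le\theta K_0/16$ and $\Lambda\le\theta K_0/4$. For $K>K_0$, Chebyshev's bound gives

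$$|q(K)|\le2(4K/K_0)^D\le2e^{4DK/K_0}\le2e^{\theta K/4}.$$

Hence $|q(K)z^K|\le2e^{-\Lambda}$, while $e^{-xK}\le z^K\le e^{-\Lambda}$. The error is at most $3e^{-\Lambda}$ in this range too. □

**Lemma 5.** *Let $n$ be large, $L\ge\ln^3n$, $|S|\le k$ and $xk\le Q_k/\ln^8n$. Then $F_x(S)$ can be estimated to within $n^{-6}$ from $\lceil\sqrt m\rceil$ sessions, with failure probability at most $1/m$. In the offline case the displays are uniformly random.*

*Proof.* Put $L'=L/\ln^3n$ and $K=|y\cap S|$. We extract from each session a count whose law, given $y$, is within $1/m$ of $\mathrm{Bin}(K,\theta)$ in total variation, where

$$\theta\ge n^{-A-2}\qquad\text{and}\qquad\min\{\sqrt{xk},\,x/\theta\}\le L'.$$

If $xk\le L'^2$, keep a click at position $i$ with probability $\theta_n/\theta_i$, and count the kept clicks on $S$. This gives $\theta=\theta_n$ exactly.

Otherwise the hypothesis forces $L+V_k>L\ln^2n$, so $V_k\ge LH_n$. Let $N=k$ online and $N=n$ offline, so that $V_k=k\Theta_N/N$. Since $\Theta_N=\sum_{j\le N}(j\theta_j)/j$, some $j\le N$ has

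$$j\theta_j\ge\Theta_N/H_n\ge L.$$

Display a pool of $N$ documents containing $S$ in uniformly random order at the top. Draw $I\sim\mathrm{Bin}(N,j/(8N))$. The top $I$ positions then contain each document of the pool independently with probability $j/(8N)$.

If $I\le j$, keep a click at position $i\le I$ with probability $\theta_j/\theta_i$, and count the kept clicks on $S$. If $I>j$, report zero. By Equation (4), the latter happens with probability at most $e^{-j}\le1/m$. So the count has the required law, with $\theta=j\theta_j/(8N)\ge V_k/(8kH_n)$. Moreover, $x/\theta\le16H_nL/\ln^8n\le L'$.

Apply Lemma 4 with $\Lambda=7\ln n$. Then $|g|\le\exp(O(L'\ln^2n))=m^{o(1)}$. As an estimate of $F_x(S)$, the statistic $1-g$ has bias at most $3n^{-7}+m^{-1+o(1)}$. Since $n=m^{o(1)}$, Hoeffding's inequality completes the proof. □

**Theorem 4.** *If $\ln L/\ln\ln n\to\infty$, then for both online and offline learners*

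$$\rho=R+o(1).$$

*Proof.* Theorem 2 gives one inequality. For the other, it suffices to consider a subsequence on which $R$ tends to a positive limit. Fix a positive $\alpha$ below that limit and a small $\delta$, and set

$$x_k=\min\{\delta,\ Q_k/(k\ln^8n)\}.$$

For a large constant $t$, we have $\delta^3k\ge k^\alpha$ whenever $k\ge t$. Since $Q_k\ge L^2$ and $Q_k\ge k^R$, we also have, uniformly in $k$,

$$\delta^2Q_k/\ln^8n=Q_k^{1-o(1)}\ge k^\alpha.$$

So these rates meet the condition of Lemma 3. Lemma 5 answers the polynomially many oracle calls with fewer than $m$ sessions and total failure probability $o(1)$. In the offline case, all displays can be drawn in advance. Hence $\rho\ge\alpha-4\delta-o(1)$. Let $\delta$ decrease to zero and $\alpha$ increase to the limit of $R$. □

### 3.3 NDCG and ListNet's Loss

For the two normalized objectives, the threshold depends only on $Q_n=L(L+\Theta_n)$, which is the same online and offline. The *regret* of a learner is the expected gap between its mean NDCG, or its mean loss $\ell$, and the best possible value.

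**Theorem 5.** *Let $m\ge n$.*

*(a) If $Q_n=o(n)$, then for large $n$ every online learner has worst-case NDCG regret at least $0.09$. Every online learner that outputs scores has worst-case regret at least $0.34$ for ListNet's loss.*

*(b) If $Q_n\ge n\ln^{10}n$, then each of the two objectives has an offline learner with regret $O(1/n)$.*

*Proof.* Let $u_i=\mathbb E[\mathbb I_{i\in y}/Z(|y|)]$ and $v_i=\mathbb E[\mathbb I_{i\in y}/|y|]$. The mean NDCG of $\pi$ is $\sum_iu_i/\log_2(1+\pi(i))$. The regret of $f$ for ListNet's loss is $\mathrm{KL}(v\,\|\,P_f)$.

(a) Put $D=\lceil8L\rceil$, $\tau=L/(L+\Theta_n)$ and $G=\lceil\sqrt{n/Q_n}\rceil$. Take $a$ and $\kappa$ from Equation (5). Then $n\tau a\to\infty$. Taking $h=1$ in that equation shows that $\|\kappa^+\|=1+\|\kappa^-\|=1+o(1)$. With $S=\{3,\dots,n\}$, define the distributions

$$\mu_0=\frac{\delta_\emptyset+\int\mathrm{Ber}(S,\tau\beta)\,d\kappa^-}{\|\kappa^+\|},\qquad\mu_1=\frac{\int\mathrm{Ber}(S,\tau\beta)\,d\kappa^+}{\|\kappa^+\|}.$$

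For $g\in\{1,2\}$, define $P_g$ as follows. Choose $i\in\{1,2\}$ uniformly and set $y=\{i\}\cup z$, where $z\sim\mu_0$ if $i=g$ and $z\sim\mu_1$ otherwise.

Let $W\sim\mathrm{Ber}([n],\tau)$. For a $[0,1]$-valued function $\varphi$ of $z\cap X$, the polynomial $h_W(\beta)=\mathrm{Ber}(W\cap S,\beta)\varphi$ has degree at most $|W\cap X|$, and

$$\mu_0\varphi-\mu_1\varphi=\frac1{\|\kappa^+\|}\,\mathbb E_W\Big[h_W(0)-\int h_W\,d\kappa\Big].$$

Conditioning on $i$, we see that Lemma 1 applies to $P_1,P_2$ with $U=[n]$ and $M=3$. The learner's outputs under the two are therefore within $3m^{-7}$ in total variation.

Under $\mu_0$ the set $z$ is empty with probability $1-o(1)$. Under $\mu_1$ its size tends to infinity in probability. So under $P_1$, both $u_1$ and $v_1$ are $1/2-o(1)$, while $u_2$ and $v_2$ are $o(1)$. For $i\ge3$, symmetry gives $u_i\le\log_2(1+n)/(n-2)$. Under $P_2$, the first two coordinates are exchanged.

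For at least one $g$, the learner fails to rank document $g$ first under $P_g$ with probability at least $1/2-o(1)$. Swapping that document to the top would gain at least $(1/2-o(1))(1-1/\log_23)$. The first claim follows because $(1-1/\log_23)/4>0.092$.

For the loss, the sum of the two divergences is smallest when $P_f$ is the midpoint of the two vectors $v$. There it equals $\ln2-o(1)$. This lower bound on the sum survives capping each divergence at $1$, after which the total variation bound applies. One of the two regrets is therefore at least $\frac12\ln2-o(1)$.

(b) Both $1/(1+K)$ and $1/Z(1+K)$ have the form $\int e^{-xK}d\nu(x)$ for a probability measure $\nu$ on $[0,\infty)$. For the first, $\nu$ is the exponential distribution. For the second, we use two facts from [20]: the reciprocal of a positive Bernstein function is completely monotone, and completely monotone functions are Laplace transforms of positive measures. Applied to $\log_2(1+j)$, they give $1/\log_2(1+j)=\int e^{-jx}d\omega(x)$. Then

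$$Z(K)=\int\frac{1-e^{-Kx}}{e^x-1}\,d\omega(x)$$

extends $Z$ to a Bernstein function. Applying the same facts to $Z$, and using $Z(1)=1$, gives $\nu$.

Round each $x$ up to a positive multiple of $n^{-3}$, and cap it at $\lceil2\ln n\rceil$. For integers $0\le K\le n$, this changes $e^{-xK}$ by at most $n^{-2}$. Moreover,

$$\mathbb E\big[\mathbb I_{i\in y}\,e^{-x(|y|-1)}\big]=\frac{F_x([n])-F_x([n]\setminus\{i\})}{1-e^{-x}}.$$

The hypothesis implies $L\ge\ln^3n$ and $xn\le Q_n/\ln^8n$. So polynomially many uses of Lemma 5 yield estimates $\hat u_i,\hat v_i\in[0,1]$ with error at most $\epsilon=O(n^{-2})$, except with probability $m^{-1+o(1)}$. We take $\epsilon\ge n^{-2}$.

Sorting by $\hat u$ has regret at most $2n\epsilon$. Taking $P_f(i)\propto\hat v_i+\epsilon$ has regret at most $\ln(1+2n\epsilon)$. When the estimates fail, both regrets are $O(\ln n)$, which contributes negligibly. □

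## 4 DISCUSSION

Table 1 specializes the results to $\theta_k=k^{-\eta}$. To obtain its second row, put $L=n^\lambda$ and $k=n^u$ in Equation (3). Online, $\ln Q_k/\ln k$ tends to $\max\{2\lambda,\lambda+u(1-\eta)\}/u$, which is smallest at $u=1$. Offline, it tends to $\max\{2\lambda,\lambda+u-\min(\eta,1)\}/u$. If this ever falls below one, it is smallest at $u=\min(1,\lambda+\eta)$.

**Table 1: Best guaranteed fraction of the optimal MRR as $n\to\infty$, for $\theta_k=k^{-\eta}$.**

| Sessions | Offline | Online |
|---|---|---|
| $n^d$, with $d$ a large constant | $\Theta(1/\ln n)$ | tends to $\max(1-\eta,0)$ as $d$ grows |
| $\exp(n^\lambda)$, with $\lambda>0$ | $\min\big\{1,\frac{2\lambda}{\min(1,\lambda+\eta)}\big\}$ | $\min\{1,\max(2\lambda,\,1-\eta+\lambda)\}$ |

Both entries in the second row reach one at $\lambda=\min(\eta,1/2)$, which is also the threshold in Theorem 5. Interaction thus leaves the exponent of the cost of optimality unchanged. When $\eta<1$, it changes what a polynomial budget can buy from a vanishing fraction to a constant one.

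The constant $1-\eta$ has a direct explanation, which also covers feature-based rankers and any distribution of queries. Let $0<\eta<1$ and $x_k=\prod_{j\le k}(1-\eta/j)\le k^{-\eta}$. Induction gives

$$1+\sum_{j<k}x_j=\frac{kx_k}{1-\eta}.$$

Given a ranking $\pi$, form $\tilde\pi$ by keeping the document at rank $k$ independently with probability $x_k$ and moving the others to the end. Let $I$ be the original rank of the first kept relevant document. Let $T=(1-\eta)/(Ix_I)$, or $T=0$ if there is none. Then for every $y$,

$$\mathbb E\,\mathrm{RR}(\tilde\pi,y)\ \ge\ \mathbb E\,T\ \ge\ (1-\eta)\,\mathrm{RR}(\pi,y).$$

The first inequality is Jensen's, applied conditionally on $I$. The second retains only the event that the first relevant document is kept. Now $T\in[0,1]$ can be sampled by displaying $\pi$ and keeping a click at rank $k$ with probability $x_k/\theta_k$. For a finite class $\Pi$ of rankers, we may therefore select the one with the largest average $T$ and deploy its thinned version. With $O(|\Pi|\epsilon^{-2}\ln(|\Pi|/\epsilon))$ sessions, this attains $1-\eta$ times the best MRR in $\Pi$, less $\epsilon$, at every list length.

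The lower bounds are robust in two ways. Lemma 1 conditions on the examined set, so they hold even if that set is revealed to the learner. For the same reason, they hold under any click noise that depends on $y$ only through the examined documents.

They do rely on users skipping results. Suppose instead that a user reads from the top down to an independent random depth, reaching position $k$ with the same probability $\theta_k$. Let $c_{\le k}$ be the clicks in the top $k$ positions. For any function $\varphi$ with $\varphi(\emptyset)=0$, the sum

$$\sum_k\frac{\varphi(c_{\le k})-\varphi(c_{\le k-1})}{\theta_k}$$

telescopes in expectation to $\varphi(y)$. For both metrics it is bounded by $n/\theta_n$, so polynomially many logged sessions evaluate all $n!$ rankings accurately. Two populations with identical propensities can thus differ exponentially in the data they require.

Finally, the results are worst-case and asymptotic, and their error terms decay slowly. The hard distributions use correlated labels. With independent labels, or a single relevant document, sorting by probability of relevance maximizes MRR. The hard instances for MRR also have a vanishing optimal MRR, so those results concern relative loss. The NDCG gap in Theorem 5 is an absolute constant.

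## 5 CONCLUSION AND FUTURE WORK

We determined the fraction of the optimal MRR that can be learned from position-biased clicks, and the number of sessions needed to optimize NDCG and ListNet's loss. Under power-law bias and with a log of polynomial size, propensity-weighted softmax cross entropy has the best possible MRR guarantee up to a constant factor. That guarantee vanishes on long lists, whereas for $\eta<1$ interaction secures the fraction $1-\eta$ and no more.

Two questions remain. Our online learner changes its displays many times, and we do not know how the attainable fraction grows with the number of redeployments. It is also open whether a convex loss, retrained on its own logs, can reach $1-\eta$.
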